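# How Large Is the Contextual Truncation Threshold? Sharp Potential Bounds for Matérn Posterior Weights on Arbitrary Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian process (GP) posterior mean is a weighted sum of past observations. When the noise has only a bounded $(1+\epsilon)$-th moment, the accuracy of its truncated and median-of-means versions is governed by the $\ell_{1+\epsilon}$ norm $h_t$ of the weights. Existing analyses apply Hölder's inequality, which gives $\sum_{t\le T}h_t^2=O(T^{\frac{1-\epsilon}{1+\epsilon}}\gamma_T)$, where $\gamma_T$ is the maximum information gain. We show that for Matérn kernels of any smoothness, in any dimension, the worst case over all query sequences is $\Theta(T^{\frac{1-\epsilon}{1+\epsilon}}\gamma_T^{\frac{2\epsilon}{1+\epsilon}})$. At the endpoint $\epsilon=0$, the matrix of absolute weights has operator norm $O(\ln T)$ for every sequence, in place of $O(\sqrt{\gamma_T})$. These improvements fail for some kernels with an equivalent RKHS norm. As an application, truncating the exact posterior weights attains the optimal regret exponent under heavy-tailed noise, with changing action sets and unknown misspecification.

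## 1 Introduction

GP bandit optimization maximizes an unknown function from noisy evaluations by fitting a surrogate in a reproducing kernel Hilbert space (RKHS). Its regret analysis usually has two parts. A confidence interval bounds the error in each round, and a potential lemma bounds the sum of the widths along *any* sequence of queries. Under sub-Gaussian noise, the width is proportional to the posterior standard deviation $\sigma_t$, and the potential lemma bounds $\sum_t\sigma_t^2(x_t)$ by the information gain [20, 1].

Chowdhury and Gopalan [8] extended the problem to noise with a bounded $(1+\epsilon)$-th moment, $\epsilon\in(0,1]$. Park and Lee [16] then proposed truncation and median-of-means algorithms that work directly with the posterior weights. Their contextually adaptive truncation threshold is

$$h_t(x)=\|\mathbf k_t(x)^\intercal(K_t+\lambda I)^{-1}\|_{1+\epsilon}.$$

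This is the natural confidence width for both estimators. Their analyses immediately trade it for $\sigma_t$, using

$$h_t(x)\le\lambda^{-1/2}\,t^{\frac{1-\epsilon}{2(1+\epsilon)}}\,\sigma_t(x).\tag{1}$$

We ask what potential lemma the threshold itself satisfies. For $\epsilon<1$, inequality (1) is tight only when the weights are spread over a constant fraction of the past. On regular designs, Matérn weights are known to concentrate near the query point. A bandit algorithm, however, repeats points, clusters them at many scales, leaves holes, and visits regions in an uncontrolled order. The question is whether such a sequence can keep the weights spread out.

We prove that it cannot. The proof splits the kernel into length scales and shows that each scale changes the weights only locally, by an amount bounded independently of the design and of $\lambda$. Our contributions are the following.

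- We determine the worst-case order of $\sum_t h_t(x_t)^2$ for every Matérn kernel and every $\epsilon\in(0,1]$, with no logarithmic gap (Theorem 2). For $\epsilon<1$ it is polynomially smaller than the bound from (1).
- We bound the operator norm of the matrix of absolute weights by a single logarithm, for arbitrary points of $\mathbb R^d$ in arbitrary order (Theorem 3).
- We construct kernels, norm-equivalent to the Matérn kernel, for which the bound from (1) is tight (Proposition 4). Thus the information gain alone cannot yield these results.
- We derive improved guarantees for both the truncated and the median-of-means estimator (Theorems 6 and 7).

## 2 Related Work

Robust bandit algorithms based on truncation and median-of-means originate with Bubeck et al. [7]. Versions of (1) appear for linear bandits in [18, 26] and for kernels in [8, 16]. Tajdini et al. [22] optimize the $(1+\epsilon)$-th moment of the weights over experimental designs. For the Matérn kernel of smoothness $\omega$ they obtain regret $\tilde O(T^{1-\frac{\epsilon}{1+\epsilon}\frac{2\omega}{2\omega+d}})$, the best published bound that we know. The lower bound of [8, Theorem 2] is $\Omega(T^{\frac{\omega+d\epsilon}{\omega(1+\epsilon)+d\epsilon}})$.

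The $\ell_1$ norm of the weights, called the Lebesgue function, measures how much misspecification is amplified. Generic bounds give a factor of order $\sqrt{\gamma_T}$ [12, 5]. The closest work to ours is that of Maran and Szepesvári [14]. They bound the Lebesgue constant of the *population* ridge operator under spectral conditions, obtaining $O(\ln^{2d-1}T)$ for Fourier-diagonal product kernels. They note that this analysis does not directly extend to adaptive sampling, and for online learning they split the domain as in [11]. Our bounds are averaged over rounds, but they hold for the unsplit posterior on every sequence.

Locality of kernel weights has been studied through equivalent kernels [19], Lebesgue constants [10], the screening effect [21], and sparse Cholesky factors [17]. These works assume regularly distributed points or particular asymptotic configurations.

We borrow exponential tilting from Combes and Thomas [9], and the splitting of a covariance into scales from renormalization theory (see [6]). The form of Lemma 1 was suggested by the off-diagonal compressibility of inverse elliptic operators [4].

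## 3 Problem Formulation

Let $\mathcal X=[0,1]^d$, and let $\mathcal H$ be the RKHS of the Matérn kernel $k$ with smoothness $\omega>0$ and length scale $l$. We measure distances in units of $l/\sqrt{2\omega}$. Then, by [15, Eq. 10.32.10],

$$k(x,x')=\frac1{\Gamma(\omega)}\int_0^\infty u^{\omega-1}e^{-u}\,e^{-|x-x'|^2/(4u)}\,du,\tag{2}$$

where $|\cdot|$ is the Euclidean norm. In particular $k(x,x)=1$.

Fix $\lambda>0$ and points $x_1,\dots,x_T$, with repetitions allowed. Put $K_n=[k(x_i,x_j)]_{i,j\le n}$ and $\mathbf k_n(x)=[k(x,x_i)]_{i\le n}$, and define

$$b_n(x)=(K_n+\lambda I)^{-1}\mathbf k_n(x),\qquad \sigma_n^2(x)=k(x,x)-\mathbf k_n(x)^\intercal b_n(x),\qquad h_n(x)=\|b_n(x)\|_{1+\epsilon}.$$

**Definition 1 (Weight matrix).** The $T\times T$ matrix $W$ has rows $w_t=b_{n(t)}(x_t)$, padded with zeros. It is *online* if $n(t)=t$ and *batch* if $n(t)=T$.

In the online case, $\|w_t\|_{1+\epsilon}$ is exactly the threshold of [16]. Statements about $W$ cover both cases unless we say otherwise. We write

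$$p=1+\epsilon,\qquad q=\frac{1+\epsilon}{\epsilon},\qquad m=\omega+\frac d2,\qquad G_T=(T/\lambda)^{\frac d{2\omega+d}}.$$

The letter $C$ denotes constants that depend only on $(d,\omega,l)$ and may change from line to line. Constants $C_\epsilon$ may also depend on $\epsilon$.

The maximum information gain $\gamma_T=\max_{x_1,\dots,x_T}\frac12\ln\det(I+K_T/\lambda)$ has order $G_T$ for fixed $\lambda$ (see [13, Table 1]). Section A.2 recovers this for $1\le\lambda\le T/C$.

Section 4 is deterministic. The next two assumptions are used only in Section 5.

**Assumption 1 (Boundedness).** The function $f$ satisfies $\|f\|_{\mathcal H}\le B$.

**Assumption 2 (Heavy-tailed rewards).** Action sets $\mathcal X_t\subset\mathcal X$ with $|\mathcal X_t|\le N$ and laws $P_{t,x}$ are fixed in advance. In round $t$, the learner sees $\mathcal X_t$, picks $x_t\in\mathcal X_t$, and receives a fresh draw $y_t\sim P_{t,x_t}$. Each $P_{t,x}$ has $p$-th absolute moment at most $\bar\nu$, and its mean $f_t(x)$ satisfies $|f_t(x)-f(x)|\le\zeta$. The learner does not know $\zeta$.

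The cumulative regret is $\mathcal R_T=\sum_{t\le T}\big(\max_{x\in\mathcal X_t}f_t(x)-f_t(x_t)\big)$.

## 4 Potential Bounds

**Splitting the weights into scales.** Put $r_j=2^{-j}$, $U_0=\infty$, and $U_j=r_j^2$ for $j\ge1$. Let $k^j$ be the kernel (2) with the integral restricted to $(0,U_j)$. Then $k^0=k$, and $k^j$ retains the length scales below $r_j$. Let $W^j$ be the weight matrix of $k^j$ for the same points and the same $\lambda$.

Since $k^j(x,x)\le Cr_j^{2\omega}\to0$, we have $W^j\to0$, and hence

$$W=\sum_{j\ge0}V^j,\qquad V^j:=W^j-W^{j+1}.$$

Tile $\mathbb R^d$ by a grid of half-open cubes of side $r_j$. Let $n_Q$ count the indices $t\le T$ with $x_t\in Q$. Let $V^j_{Q,Q'}$ be the submatrix whose rows have their points in $Q$ and whose columns have their points in $Q'$.

**Lemma 1 (Screening for arbitrary sequences).** *For all $x_1,\dots,x_T\in\mathbb R^d$, $\lambda>0$, $j\ge0$, grid cubes $Q$, and $\tau\in\mathbb Z^d$,*

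$$\|V^j_{Q,\,Q+r_j\tau}\|_F^2\le Ce^{-|\tau|/C}\min\{1,\;n_Qr_j^{2\omega}/\lambda\}.$$

Thus a block has bounded Frobenius norm, however many points it contains and however they are arranged. Appendix A proves all the results of this section in full.

*Proof sketch of Lemma 1.* The kernel $k^j$ remains positive definite after an exponential tilt at a rate of order $1/r_j$. This gives exponential decay in each row, but summing over rows would lose a factor $n_Q$.

To avoid that loss, we test the residual matrix $I-W^j$ on a Gaussian bump of width $r_j$. The $\ell_2$ norm of the resulting vector is bounded for every design. Let $X_j$ be the same norm with an exponential weight. A weight suited to scale $r_j$ grows only half as fast as one suited to scale $r_{j+1}$. The resolvent identity and Cauchy–Schwarz therefore give $X_j\le C\sqrt{X_{j+1}}$, which forces $\sup_jX_j\le C$. The blocks of $V^j$ are controlled by $X_{j+1}$. □

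**Theorem 2 (Potential bound for the threshold).** *For all $\epsilon\in(0,1]$, $\lambda>0$ and $x_1,\dots,x_T\in\mathcal X$,*

$$\sum_{t=1}^T\|w_t\|_{1+\epsilon}^2\le\frac C{\epsilon^2}\;T^{\frac{1-\epsilon}{1+\epsilon}}\;G_T^{\frac{2\epsilon}{1+\epsilon}}.$$

*Conversely, if $1\le\lambda\le T/C$, then some sequence makes the left side at least $C^{-1}T^{\frac{1-\epsilon}{1+\epsilon}}G_T^{\frac{2\epsilon}{1+\epsilon}}$.*

A uniform average of $T/G_T$ observations has $\ell_p$ norm $(G_T/T)^{1/q}$. The theorem says that, in mean square, the posterior weights are never larger than that, up to a constant. Inequality (1) gives only $2T^{\frac{1-\epsilon}{1+\epsilon}}\gamma_T$, which is larger by a factor of order $\gamma_T^{\frac{1-\epsilon}{1+\epsilon}}$. Because the upper bound is deterministic, it applies to the queries of any adaptive algorithm.

**Absolute weights.** Let $|W|$ denote the entrywise absolute value of $W$.

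**Theorem 3 (Stability of the posterior mean).** *For all $\lambda>0$ and $x_1,\dots,x_T\in\mathbb R^d$,*

$$\big\||W|\big\|_{2\to2}\le C\ln(2+T/\lambda).\tag{3}$$

*Consequently, $\sum_t\|w_t\|_1^2\le CT\ln^2(2+T/\lambda)$, and for every $\epsilon\in(0,1]$,*

$$\sum_{t=1}^T\|w_t\|_p^2\le C\big(T\ln^2(2+T/\lambda)\big)^{1-2/q}\big(\ln\det(I+K_T/\lambda)\big)^{2/q}.\tag{4}$$

The power of the logarithm does not depend on the dimension. Bound (4) involves the information gain of the realized sequence, so it improves when the queries concentrate on a small set.

**The role of the kernel.** Write $k\preceq k'$ if $k'-k$ is positive semidefinite. Kernels with $k\preceq k'\preceq Ck$ have equivalent RKHS norms and comparable information gains.

**Proposition 4 (Tightness of Hölder's bound for an equivalent kernel).** *Let $T\ge C$ and $1\le\lambda\le T$. There are a kernel $k'$ with $k\preceq k'\preceq Ck$, depending on $(T,\lambda)$, and a sequence in $\mathcal X$ whose online weights under $k'$ satisfy*

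$$\sum_t\|w'_t\|_{1+\epsilon}^2\ge T^{\frac{1-\epsilon}{1+\epsilon}}G_T\qquad\text{for all }\epsilon\in[0,1].$$

A related example for population operators with a polynomial effective dimension appears in [14].

## 5 Algorithms

**Contextual truncation.** Let $b_{n,i}(x)$ be the entries of $b_n(x)$. Following [26, 16], we truncate each weighted reward at a multiple of $h_n(x)$:

$$\hat\mu_n(x)=\sum_{i\le n}b_{n,i}(x)y_i\,\mathbb 1\big\{|b_{n,i}(x)y_i|\le(\bar\nu/\iota)^{1/p}h_n(x)\big\}.\tag{5}$$

**Lemma 5 (Confidence interval).** *Let Assumption 1 hold, and fix $\iota>0$ and $x,x_1,\dots,x_n$. Let the $y_i$ be independent, with $\mathbb E|y_i|^p\le\bar\nu$ and $|\mathbb Ey_i-f(x_i)|\le\zeta$. With probability at least $1-2e^{-\iota}$,*

$$|\hat\mu_n(x)-f(x)|\le B\sigma_n(x)+4\bar\nu^{1/p}\iota^{1/q}h_n(x)+\zeta\|b_n(x)\|_1.$$

This lemma is standard. What Section 4 adds is that each of its three terms now has its own potential bound, so an algorithm can afford to explore whenever any one of them is large. Algorithm 1 does this within the layered scheme of [3, 24], which was applied to unknown misspecification in [23].

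> **Algorithm 1** Layered contextual truncation
>
> **Input:** $T\ge2$, $N$, $B$, $\bar\nu$, $\epsilon$, $\delta\in(0,1)$, $k$.
>
> **Initialization:** Set $S=\lceil\frac{\omega}{q\omega+d}\log_2T\rceil$, $\iota=\ln(2NST/\delta)$, and $\alpha=B+4\bar\nu^{1/p}\iota^{1/q}$. Set $\Lambda=3C\ln(2+T)$, with $C$ from (3). Set $\Delta_s=2^{-s}$, $\lambda_s=\Delta_s^{2-q}$, and $\Psi_s=\emptyset$. Break all ties by a fixed rule.
>
> **In round $t$**, set $\mathcal A_1=\mathcal X_t$, and for $s=1,\dots,S$:
>
> 1. Compute $b,\sigma,h,\hat\mu$ on $\mathcal A_s$ from the rounds in $\Psi_s$, with regularizer $\lambda_s$.
> 2. If some $x\in\mathcal A_s$ has $\sigma(x)>\Delta_s$, $h(x)>\Delta_s$, or $\|b(x)\|_1>\Lambda$, then play it, add $t$ to $\Psi_s$, and end the round.
> 3. Otherwise, set $\mathcal A_{s+1}=\{x\in\mathcal A_s:\hat\mu(x)\ge\max_{\mathcal A_s}\hat\mu-2\alpha\Delta_s\}$.
>
> If the round has not ended, play a point of $\mathcal A_{S+1}$.

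**Theorem 6 (Cumulative regret bound of Algorithm 1).** *Under Assumptions 1 and 2, with probability at least $1-\delta$,*

$$\mathcal R_T\le C_\epsilon\Big(B+\bar\nu^{\frac1{1+\epsilon}}\ln^{\frac\epsilon{1+\epsilon}}\frac{NT}\delta\Big)\,T^{\frac{\omega+d\epsilon}{\omega(1+\epsilon)+d\epsilon}}+C\zeta T\ln^2T.$$

The exponent equals $1-\frac{\omega}{q\omega+d}$. It matches the lower bound of [8], and for every $\epsilon<1$ it is smaller than the exponent $1-\frac\omega{q\omega+qd/2}$ of [22]. The misspecification term is $\tilde O(\zeta T)$, as in [14], but here the domain is not split and $\zeta$ is unknown. The unit ball of $\mathcal H$ is uniformly Hölder continuous, so a grid with $N=T^{O(1)}$ points also handles the action set $[0,1]^d$.

**Computational complexity of Algorithm 1.** With one Cholesky factor maintained per level, a round takes $O(N\sum_s(1+|\Psi_s|)^2)$ operations. The kernels $k^j$ and the grids occur only in the analysis.

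**Median of posterior means.** The second estimator of [16] replicates each query and takes a pointwise median of posterior means. For mean squared error, three replicates suffice.

**Theorem 7 (Median-of-means on every design).** *Let Assumption 1 hold. Observe $f$ three times at each of the fixed points $x_1,\dots,x_T\in\mathcal X$, with independent centered noises of $p$-th absolute moment at most $\nu$. Let $\tilde\mu$ be the pointwise median of the three posterior means. Then*

$$\mathbb E\,\frac1T\sum_{t=1}^T\big(\tilde\mu(x_t)-f(x_t)\big)^2\le\frac{2B^2\lambda}T+C_\epsilon\nu^{2/p}\Big(\frac{G_T}T\Big)^{2/q}.$$

Taking $\lambda=T^{1-\frac{2m}{qm+d}}$ gives the rate $T^{-\frac{2m}{qm+d}}$, even if the noise has infinite variance. The same argument with (1) gives only $T^{-\frac{2m}{qm+qd/2}}$.

## 6 Conclusion

For Matérn kernels, the contextual truncation threshold satisfies a sharp potential bound that is polynomially stronger than Hölder's inequality suggests. The reason is a screening property that holds for every design and every ordering.

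Our bounds are averaged over rounds and make no improved claim about a single round. We do not know whether the logarithm in (3) is necessary. Theorem 6 requires reward laws and action sets fixed in advance, which is narrower than the martingale noise model of [16].

## A Proofs of Lemma and Theorems regarding the Weights

We identify a function with its vector of values at the points in use, and write $\langle\cdot,\cdot\rangle$ for the Euclidean inner product. Standard facts about kernel regression are collected in Lemma 12. Throughout, set

$$c=\frac1{4(m+1)},\qquad c_0=\frac{\pi^{-d/2}}{\Gamma(\omega)}.$$

### A.1 Proof of Lemma 1

Since $e^{-|x|^2/(4u)}=(u/\pi)^{d/2}\int e^{-u|\xi|^2}e^{i\xi\cdot x}d\xi$, the kernel $k^j$ has spectral density

$$\hat k^j(\xi)=c_0\int_0^{U_j}u^{m-1}e^{-u(1+|\xi|^2)}du\ \ge\ C^{-1}(r_j^{-2}+|\xi|^2)^{-m}.$$

The inequality follows by keeping only $u\le(r_j^{-2}+|\xi|^2)^{-1}$.

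In the RKHS $\mathcal H_j$ of $k^j$ on $\mathbb R^d$, a function $g(x)=\int\hat g(\xi)e^{i\xi\cdot x}d\xi$ has squared norm $\int|\hat g|^2/\hat k^j$. Define the bumps

$$\varphi^j_y(x)=r_j^\omega\exp\big(-|x-y|^2/(2r_j^2)\big),\qquad y\in\mathbb R^d.$$

We have $|\hat\varphi_y^j(\xi)|=(2\pi)^{-d/2}r_j^{\omega+d}e^{-r_j^2|\xi|^2/2}$, and $\hat k^i\ge\hat k^j$ for $i\le j$. Integrating gives

$$\|\varphi_y^j\|_{\mathcal H_i}\le C\qquad(i\le j).\tag{6}$$

Lemmas 8 and 9 concern a fixed $j$ and any finite list of points. Write $r=r_j$, let $K^j$ be the Gram matrix of $k^j$, and put $A=K^j+\lambda I$ and $E_a=\operatorname{diag}(e^{a\cdot x_i})$.

**Lemma 8 (Tilting).** *If $|a|\le c/r$, then the symmetric part of $E_aK^jE_a^{-1}$ is at least $K^j/2$.*

*Proof.* The symmetric part is the Gram matrix of $\cosh(a\cdot(x-x'))\,k^j(x,x')$. Using $e^{a\cdot x}e^{-|x|^2/(4u)}=e^{u|a|^2}e^{-|x-2ua|^2/(4u)}$, we find that its spectral density is

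$$c_0\int_0^{U_j}u^{m-1}e^{-u\varrho}\cos(2u\,a\cdot\xi)\,du,\qquad\varrho=1+|\xi|^2-|a|^2.$$

Let $\mathbb E$ refer to the probability density proportional to $u^{m-1}e^{-u\varrho}$ on $(0,U_j)$. We claim that $|\xi|^2\,\mathbb Eu^2\le2(m+1)^2r^2$.

- If $j\ge1$ and $|\xi|<1/r$, this follows from $u\le r^2$.
- Otherwise, $\varrho>0$ and $\varrho\ge\frac34|\xi|/r$. Conditioning a Gamma variable to be small decreases its second moment, so $\mathbb Eu^2\le m(m+1)/\varrho^2$. The claim follows again.

Hence $\mathbb E\cos(2u\,a\cdot\xi)\ge1-2|a|^2|\xi|^2\mathbb Eu^2\ge\frac12$. Since $\varrho\le1+|\xi|^2$, the spectral density is at least $\hat k^j/2$. □

Call a vector an *atom at $y$* if it is one of the following:

- the bump $\varphi_y^j$ or the bump $\varphi_y^{j+1}$;
- a vector of Euclidean norm at most $\sqrt\lambda$, supported on $I_y=\{i:|x_i-y|\le\sqrt d\,r\}$.

**Lemma 9 (Decay between atoms).** *If $g$ and $g'$ are atoms at $y$ and $y'$, then $|\langle g',A^{-1}g\rangle|\le Ce^{-c|y-y'|/r}$.*

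*Proof.* Let $|a|\le c/r$. We first show that every atom $g$ at $y$ satisfies

$$\|A^{-1/2}E_ag\|_2\le Ce^{a\cdot y}.$$

For the second kind of atom, this follows from $A\succeq\lambda I$. For the bumps, it follows from (6), Lemma 12(b), and the identity $e^{a\cdot x}\varphi_y^i(x)=e^{a\cdot y+r_i^2|a|^2/2}\varphi^i_{y+r_i^2a}(x)$.

By Lemma 8, the matrix $D=A^{-1/2}E_aAE_a^{-1}A^{-1/2}$ has symmetric part at least $I/2$, so $\|D^{-1}\|_{2\to2}\le2$. Therefore

$$|\langle g',A^{-1}g\rangle|=|\langle A^{-1/2}E_{-a}g',\,D^{-1}A^{-1/2}E_ag\rangle|\le Ce^{a\cdot(y-y')}.$$

Choose $a$ of length $c/r$ in the direction $y'-y$. □

Now let $w_t^j$ and $v_t^j$ be the rows of $W^j$ and $V^j$. When treating row $t$, we apply the lemmas to the first $n(t)$ points, so that $e_t-w_t^j=\lambda A^{-1}e_t$. Define

$$F_t^j(y)=\langle e_t-w_t^j,\varphi_y^j\rangle,\qquad M_t^j(y)=r_j^{-d}\int e^{-c|y-y'|/r_j}\,|F_t^{j+1}(y')|\,dy'.$$

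**Passing from one scale to the next.** Put $\rho=r_{j+1}=r/2$. A Gaussian integral gives

$$\int\varphi^{j+1}_{y+z}(x)\,\varphi_y^{j+1}(x')\,dy=\pi^{d/2}\rho^{2m}e^{-|x-x'-z|^2/(4\rho^2)}.$$

For $u\ge\rho^2$, averaging the last exponential over $z\sim\mathcal N(0,2(u-\rho^2)I)$ gives $(\rho^2/u)^{d/2}e^{-|x-x'|^2/(4u)}$. Consequently,

$$(k^j-k^{j+1})(x,x')=\rho^{-d}\iint\varphi^{j+1}_{y+z}(x)\,\varphi_y^{j+1}(x')\,dy\,\Pi(dz),$$

where $\Pi$ is the positive measure

$$\Pi=c_0\rho^{-2m}\int_{\rho^2}^{U_j}u^{m-1}e^{-u}\,\mathcal N\big(0,2(u-\rho^2)I\big)\,du.$$

Under this Gaussian law, $e^{c|z|/r}$ has mean at most $2^de^{dc^2u/r^2}$. We have $u\le r^2$ when $j\ge1$. When $j=0$, we have $r=1$ and $dc^2<\frac12$. In both cases,

$$\int e^{c|z|/r}\,\Pi(dz)\le C.\tag{7}$$

The equations $(K^i+\lambda I)(e_t-w_t^i)=\lambda e_t$ for $i=j,j+1$ imply $Av_t^j=(K^j-K^{j+1})(e_t-w_t^{j+1})$. Thus

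$$v_t^j=\rho^{-d}\iint A^{-1}\varphi^{j+1}_{y+z}\;F_t^{j+1}(y)\,dy\,\Pi(dz).\tag{8}$$

By (7), (8) and Lemma 9, every atom $g$ at $y$ satisfies

$$|\langle g,v_t^j\rangle|\le CM_t^j(y).\tag{9}$$

Next, $\varphi_y^j=2^{\omega+d}\,\mathbb E\varphi^{j+1}_{y+Z}$ for $Z\sim\mathcal N(0,3\rho^2I)$, and the density of $Z$ is at most $Cr^{-d}e^{-c|z|/r}$. Together with (9), this yields

$$|F_t^j(y)|\le2^{\omega+d}\,\mathbb E|F_t^{j+1}(y+Z)|+|\langle\varphi_y^j,v_t^j\rangle|\le CM_t^j(y).\tag{10}$$

**Lemma 10 (Localized residuals).** *For all $j\ge0$ and $y\in\mathbb R^d$,*

$$\sum_{t=1}^Te^{c|x_t-y|/r_j}\big(F_t^j(y)^2+M_t^j(y)^2\big)\le C\lambda.$$

*Proof.* Define

$$X_j(\theta)=\sup_y\Big(\lambda^{-1}\sum_te^{2\theta|x_t-y|/r_j}F_t^j(y)^2\Big)^{1/2}.$$

Lemma 12(c) and (6) give $X_j(0)\le C$.

The vector $\sqrt\lambda\,e_t$ is an atom at $x_t$. Hence Lemma 9 gives $|F_t^j(y)|=\lambda|\langle e_t,A^{-1}\varphi_y^j\rangle|\le C\sqrt\lambda\,e^{-c|x_t-y|/r_j}$. In particular, $X^*:=\sup_jX_j(c/2)\le C\sqrt T$ is finite.

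Apply Minkowski's integral inequality to the definition of $M_t^j$, using $|x_t-y|\le|x_t-y'|+|y-y'|$ and $r_j=2r_{j+1}$:

$$\Big(\lambda^{-1}\sum_te^{c|x_t-y|/r_j}M_t^j(y)^2\Big)^{1/2}\le X_{j+1}(c/4)\;r_j^{-d}\!\int e^{-c|y-y'|/(2r_j)}dy'\le CX_{j+1}(c/4).\tag{11}$$

By Cauchy–Schwarz, $X_{j+1}(c/4)^2\le X_{j+1}(0)\,X_{j+1}(c/2)\le CX^*$. Now (10) and (11) give $X^*\le C\sqrt{X^*}$. Since $X^*$ is finite, $X^*\le C$. Substituting into (11) gives the bound for $M_t^j$. □

*Proof of Lemma 1.* Let $y$ be the center of $Q'=Q+r\tau$. The indices with points in $Q'$ belong to $I_y$, and $|x_t-y|\ge r(|\tau|-\sqrt d)$ whenever $x_t\in Q$.

Maximizing (9) over atoms of the second kind gives $\sqrt\lambda\,\|v_t^j|_{I_y}\|_2\le CM_t^j(y)$. By Lemma 10, $\|V^j_{Q,Q'}\|_F^2\le Ce^{-c|\tau|}$.

For the other bound, fix $i\in\{j,j+1\}$ and $|a|\le c/r$. Put $\tilde w=e^{-a\cdot x_t}E_aw_t^i$. The equation $K^i(e_t-w_t^i)=\lambda w_t^i$ becomes

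$$E_aK^iE_a^{-1}(e_t-\tilde w)=\lambda\tilde w.$$

Lemma 8 then implies $\langle e_t-\tilde w,\tilde w\rangle\ge0$. Hence

$$\|\tilde w\|_2^2\le W^i_{tt}\le k^i(x_t,x_t)/\lambda\le Cr^{2\omega}/\lambda.$$

Taking $a$ of length $c/r$ in the direction $y-x_t$ gives $\|w_t^i|_{I_y}\|_2^2\le Ce^{-2c|x_t-y|/r}r^{2\omega}/\lambda$. Use this for both values of $i$, and sum over the $n_Q$ rows of the block. □

### A.2 Proof of Theorem 2

Put $r_*=(\lambda/T)^{1/(2m)}$, so that $G_T=r_*^{-d}=Tr_*^{2\omega}/\lambda$.

*Upper bound.* A vector with $n$ entries satisfies $\|v\|_p^2\le n^{1-2/q}\|v\|_2^2$. Splitting the rows of $V^j$ by the offset $\tau$ and applying Minkowski's inequality, we obtain

$$Y_j:=\Big(\sum_t\|v_t^j\|_p^2\Big)^{1/2}\le\sum_{\tau\in\mathbb Z^d}\Big(\sum_Qn_{Q+r_j\tau}^{1-2/q}\,\|V^j_{Q,Q+r_j\tau}\|_F^2\Big)^{1/2}.$$

Fix $\vartheta\in(0,1]$ and put $\beta=1-2(1-\vartheta)/q\in(0,1]$. We apply Lemma 1 with $\min\{1,z\}\le z^{2\vartheta/q}$. At most $Cr_j^{-d}$ cubes are occupied, so the weighted AM–GM inequality and concavity give

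$$\sum_Qn_{Q+r_j\tau}^{1-2/q}\,n_Q^{2\vartheta/q}\le\sum_Qn_Q^\beta\le Cr_j^{-d(1-\beta)}T^\beta.$$

Therefore

$$Y_j\le CT^{\frac12-\frac1q}\Big[(Tr_j^{2\omega}/\lambda)^\vartheta\,r_j^{-d(1-\vartheta)}\Big]^{1/q}=CT^{\frac12-\frac1q}\,G_T^{1/q}\,(r_j/r_*)^{(2m\vartheta-d)/q}.$$

Take $\vartheta=1$ when $r_j\le r_*$, and $\vartheta=d/(4m)$ otherwise. The last exponent is then $2\omega/q$ or $-d/(2q)$, respectively. Both geometric series sum to at most $Cq$. Hence

$$\Big(\sum_t\|w_t\|_p^2\Big)^{1/2}\le\sum_jY_j\le Cq\,T^{\frac12-\frac1q}G_T^{1/q}.$$

Squaring and using $q\le2/\epsilon$ proves the upper bound.

**Lemma 11 (Sum of variances).** *For points in $\mathcal X$, $\operatorname{tr}W\le CG_T$. If $\lambda\ge1$, then also $\gamma_T\le CG_T$.*

*Proof.* By (8) and $A^{-1}e_t=(e_t-w_t^j)/\lambda$,

$$\operatorname{tr}V^j=\frac{r_{j+1}^{-d}}\lambda\iint\sum_t\langle e_t-w_t^j,\varphi^{j+1}_{y+z}\rangle\,F_t^{j+1}(y)\,dy\,\Pi(dz).$$

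Apply Cauchy–Schwarz to the sum. Bound the first factor by Lemma 12(c) and (6), and the second by Lemma 10. The sum is then at most $C\lambda e^{-c\operatorname{dist}(y,\mathcal X)}$, so $\operatorname{tr}V^j\le Cr_j^{-d}$.

If $J$ is the first index with $r_J\le r_*$, it follows that

$$\operatorname{tr}W=\sum_{j<J}\operatorname{tr}V^j+\operatorname{tr}W^J\le Cr_*^{-d}+CTr_J^{2\omega}/\lambda\le CG_T.$$

For $\lambda\ge1$ and the online $W$, Lemma 12(d) gives $\ln\det(I+K_T/\lambda)\le\sum_t\sigma_{t-1}^2(x_t)/\lambda\le2\operatorname{tr}W$. □

*Lower bound.* Take $T$ distinct points of a regular grid in $\mathcal X$ with $\lceil T^{1/d}\rceil$ points per axis, in any order. By Lemma 11, at least half of the indices $t$ satisfy $\sigma_{n(t)}^2(x_t)=\lambda W_{tt}\le Cr_*^{2\omega}$. Fix such a $t$.

For a large constant $C_1$, choose $r=r_j\in[C_1r_*,2C_1r_*)$. This is possible because $\lambda\le T/C$. By (6), the function $g(x)=e^{-|x-x_t|^2/(2r^2)}$ has $\|g\|_{\mathcal H}\le Cr^{-\omega}$. Lemma 12(b) therefore gives

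$$\langle w_t,g\rangle\ge1-C(r_*/r)^\omega\ge\tfrac12.$$

Since $\lambda\ge1$, we have $r\ge T^{-1/d}$, so $\|g\|_q^q\le\sum_ig(x_i)\le CTr^d\le CT/G_T$. Hölder's inequality gives $\|w_t\|_p\ge C^{-1}(G_T/T)^{1/q}$. Summing over these $t$ completes the proof. □

At $\epsilon=1$, this lower bound and $\|W\|_F^2\le2\gamma_T$ also show that $\gamma_T\ge G_T/C$.

### A.3 Proof of Theorem 3

For fixed $j$ and $\tau$, the blocks $V^j_{Q,Q+r_j\tau}$ have disjoint row sets and disjoint column sets. The matrix formed by their absolute values therefore has operator norm at most the largest of their Frobenius norms. Summing over $\tau$ with Lemma 1,

$$\big\||V^j|\big\|_{2\to2}\le C\min\{1,\,Tr_j^{2\omega}/\lambda\}^{1/2}.$$

Since $|W|\le\sum_j|V^j|$ entrywise, summing over $j$ proves (3). Applying $|W|$ to the all-ones vector bounds $\sum_t\|w_t\|_1^2$.

Finally, (4) follows from $\|w\|_p\le\|w\|_1^{1-2/q}\|w\|_2^{2/q}$, Hölder's inequality over $t$, and Lemma 12(e). □

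### A.4 Proof of Proposition 4

*The kernel.* Let $C_1\ge4$ be a constant chosen at the end. Take a power of two $n_0$ such that $M=n_0^d\in[C_1G_T,2^dC_1G_T]$. Since $G_T\le T^{d/(2m)}$ and $d<2m$, we have $M\le T$ for $T\ge C$.

Let $z_1,\dots,z_M$ be a regular grid in $\mathcal X$. Let $\chi_a(x)=\chi(n_0(x-z_a))$ be copies of a fixed smooth bump, with disjoint supports and $\chi_a(z_a)=1$.

Let $H$ be the symmetric orthogonal Sylvester–Hadamard matrix of order $M$, whose entries are $\pm M^{-1/2}$. Then $P=(I+H)/2$ is an orthogonal projection, and each of its entries has modulus at least $1/(2\sqrt M)$. With $\beta=1/24$, define

$$k^\circ(x,x')=\frac{\beta\lambda M}T\sum_{a,b}P_{ab}\,\chi_a(x)\chi_b(x'),\qquad k'=k+k^\circ.$$

For an integer $i\in\{0,\lceil m\rceil\}$, the squared Sobolev $H^i$ norm of $\sum_av_a\chi_a$ is at most $Cn_0^{2i-d}\|v\|_2^2$, because the supports are disjoint. Hölder's inequality in the Fourier domain extends this to $i=m$, which gives $\|\sum_av_a\chi_a\|_{\mathcal H}^2\le Cn_0^{2\omega}\|v\|_2^2$.

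Functions in the unit ball of the RKHS of $k^\circ$ have this form with $\|v\|_2^2\le\lambda M/T$. Their squared $\mathcal H$ norm is thus at most $C(M/G_T)^{2m/d}\le C$. By the inclusion theorem for reproducing kernels [2], $k^\circ\preceq Ck$.

*The weights of $k^\circ$.* Visit $z_1,\dots,z_M$ cyclically. Each site occurs at most $2T/M$ times, so $K_t^\circ\preceq2\beta\lambda I$. Put $g_t=K_t^\circ e_t/\lambda$. Each of its $t$ entries has modulus at least $\beta\sqrt M/(2T)$, and $\|g_t\|_2^2\le2\beta^2M/T$.

Since $w_t^\circ=(I+K_t^\circ/\lambda)^{-1}g_t$, we have $\|w_t^\circ-g_t\|_2\le2\beta\|g_t\|_2$. For $t\ge T/2$ and $p\in[1,2]$, it follows that

$$\|w_t^\circ\|_p\ge\Big(\frac\beta4-3\beta^2\Big)T^{\frac1p-1}\sqrt M=\frac\beta8\,T^{\frac1p-1}\sqrt M.\tag{12}$$

*Comparison with $k'$.* Let $J^\circ\le J'$ be the objectives of Lemma 12(a) for the two kernels, at $x=x_t$ and $n=t$. Then

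$$\lambda\|w_t'-w_t^\circ\|_2^2\le J^\circ(w_t')-J^\circ(w_t^\circ)\le J'(w_t')-J^\circ(w_t^\circ)=\lambda(W'_{tt}-W^\circ_{tt}).$$

By Lemma 12(d),

$$W'_{tt}-W^\circ_{tt}=\frac{\lambda}{(L^\circ_{tt})^2}\Big(1-\frac{(L^\circ_{tt})^2}{(L'_{tt})^2}\Big)\le2\ln\frac{L'_{tt}}{L^\circ_{tt}}.$$

Summing over $t$ and using Lemma 11,

$$\|W'-W^\circ\|_F^2\le\ln\frac{\det(K_T+K_T^\circ+\lambda I)}{\det(K_T^\circ+\lambda I)}\le\ln\det(I+K_T/\lambda)\le C_2G_T,$$

where $C_2$ does not depend on $C_1$. Together with (12), Minkowski's inequality gives

$$\Big(\sum_t\|w_t'\|_p^2\Big)^{1/2}\ge T^{\frac1p-\frac12}\Big(\frac\beta{12}\sqrt M-\sqrt{C_2G_T}\Big).$$

For large $C_1$, the right side is at least $T^{\frac1p-\frac12}\sqrt{G_T}$. □

## B Proofs of Lemma and Theorems regarding the Algorithms

### B.1 Proof of Lemma 5

Let $\kappa=(\bar\nu/\iota)^{1/p}h_n(x)$, so that $\sum_i\mathbb E|b_{n,i}(x)y_i|^p\le\kappa^p\iota$. The total bias caused by truncation in (5) is at most $\kappa^{1-p}\kappa^p\iota=\kappa\iota$.

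The centered truncated terms are bounded by $2\kappa$ and have total variance at most $\kappa^2\iota$. By Bernstein's inequality, their sum has modulus at most $(\sqrt2+\frac43)\kappa\iota$ with probability at least $1-2e^{-\iota}$. On this event,

$$\Big|\hat\mu_n(x)-\sum_ib_{n,i}(x)\,\mathbb Ey_i\Big|\le4\kappa\iota=4\bar\nu^{1/p}\iota^{1/q}h_n(x).$$

Replacing $\mathbb Ey_i$ by $f(x_i)$ costs at most $\zeta\|b_n(x)\|_1$, and Lemma 12(b) bounds the remaining error. □

### B.2 Proof of Theorem 6

*Confidence event.* Generate independent variables $Y_{s,t,x}\sim P_{t,x}$ for $s\le S+1$, and reveal $Y_{s,t,x_t}$ when round $t$ ends at level $s$. This does not change the law of the interaction.

Step 2 does not use the rewards of its own level. By induction on $t$, the set $\Psi_s$ and its query points are therefore functions of the variables of levels below $s$. Conditionally on those variables, Lemma 5 applies at level $s$.

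Take a union bound over $s$, $t$ and $x\in\mathcal X_t$. With probability at least $1-\delta$, whenever step 3 is reached,

$$|\hat\mu(x)-f(x)|\le\alpha\Delta_s+\zeta\Lambda\qquad\text{for all }x\in\mathcal A_s.$$

We work on this event.

*Regret of one round.* If a maximizer of $f$ on $\mathcal A_s$ is eliminated, then the maximizer of $\hat\mu$ has $f$-value at least $\max_{\mathcal A_s}f-2\zeta\Lambda$. So the best surviving value drops by at most $2\zeta\Lambda$ per level.

Moreover, every $x\in\mathcal A_{s+1}$ satisfies $f(x)\ge\max_{\mathcal A_s}f-4\alpha\Delta_s-2\zeta\Lambda$. A round that ends at level $s\le S+1$ thus has regret at most

$$8\alpha\Delta_s+2S\zeta\Lambda+2\zeta.\tag{13}$$

For $s=1$, this uses $|f|\le B\le\alpha$.

*Size of a level.* Let $n\ge1$ be the final size of $\Psi_s$, and write $\Delta=\Delta_s$ and $\lambda=\lambda_s\ge1$. Let $W$ be the online weight matrix of these $n$ points.

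By Lemma 12(d), the weight vector tested just before the $i$-th point was added has $\ell_1$ and $\ell_p$ norms at most twice those of $w_i$. The variance tested is at most $2\lambda W_{ii}$. Each point triggered one of the three tests, so Lemma 11, Theorem 2 and (3) give

$$n\le\sum_{i\le n}\Big(\frac{2\lambda W_{ii}}{\Delta^2}+\frac{4\|w_i\|_p^2}{\Delta^2}+\frac{4\|w_i\|_1^2}{\Lambda^2}\Big)\le C\Delta^{-q}G_n+C_\epsilon\,\frac n{\Delta^2}\Big(\frac{G_n}n\Big)^{2/q}+\frac{4n}9.$$

One of the first two terms on the right is at least $n/4$. In either case, $n\le C_\epsilon\Delta^{-q}G_n$, that is,

$$n/\lambda\le C_\epsilon\Delta^{-2}(n/\lambda)^{d/(2m)}.$$

Solving for $n$ gives $n\le C_\epsilon\Delta^{-q-d/\omega}$.

*Summation.* By (13),

$$\mathcal R_T\le C_\epsilon\alpha\sum_{s\le S}\Delta_s^{1-q-d/\omega}+4\alpha T\Delta_S+(2S\Lambda+2)\zeta T.$$

The geometric sum is dominated by its last term, and $\Delta_S$ is within a factor of two of $T^{-\omega/(q\omega+d)}$. This proves the theorem. □

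### B.3 Proof of Theorem 7

Let $W$ be the batch weight matrix. Then

$$\tilde\mu(x_t)-f(x_t)=-\big((I-W)f\big)_t+\operatorname{median}(Z_1,Z_2,Z_3),$$

where $Z_i$ is the inner product of $w_t$ with the noise vector of replicate $i$.

The von Bahr–Esseen inequality [25] states that $\mathbb E|\sum_i\xi_i|^p\le2\sum_i\mathbb E|\xi_i|^p$ for independent centered $\xi_i$ and $p\in[1,2]$. It gives $\mathbb E|Z_i|^p\le a^p$, where $a=(2\nu)^{1/p}\|w_t\|_p$.

The median exceeds $u$ in modulus only if two of the $Z_i$ do, which has probability at most $3(a/u)^{2p}$. Integrating this tail bounds its second moment by $(1+3/\epsilon)a^2$. Now sum over $t$, and apply Lemma 12(c) and Theorem 2. □

## C Technical Lemmas

**Lemma 12 (Standard facts).** *Let $k$ be any positive semidefinite kernel with RKHS $\mathcal H$, and let $g\in\mathcal H$.*

*(a) The vector $b_n(x)$ minimizes $J(w)=\|k(x,\cdot)-\sum_iw_ik(x_i,\cdot)\|_{\mathcal H}^2+\lambda\|w\|_2^2$. The minimum is $\sigma_n^2(x)$, and $J(w)\ge\sigma_n^2(x)+\lambda\|w-b_n(x)\|_2^2$. Moreover, $\sigma^2_{n(t)}(x_t)=\lambda W_{tt}$.*

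*(b) We have $|g(x)-\langle b_n(x),g\rangle|\le\|g\|_{\mathcal H}\,\sigma_n(x)$ and $\langle g,(K_n+\lambda I)^{-1}g\rangle\le\|g\|_{\mathcal H}^2$.*

*(c) We have $\|(I-W)g\|_2^2\le\lambda\|g\|_{\mathcal H}^2$.*

*(d) Let $K_T+\lambda I=LL^\intercal$ be the Cholesky factorization. Then $L_{tt}^2=\lambda+\sigma_{t-1}^2(x_t)$. For the online $W$, the first $t$ entries of $e_t-w_t$ are $\lambda L_{tt}^{-2}\,(-b_{t-1}(x_t),\,1)$.*

*(e) We have $\|W\|_F^2\le\operatorname{tr}W\le\ln\det(I+K_T/\lambda)$.*

*Proof.* Write $A=K_n+\lambda I$.

(a) Complete the square, and use $K_n-K_nA^{-1}K_n=\lambda A^{-1}K_n$.

(b) The first inequality follows from (a) and the reproducing property. For the second, put $a=A^{-1}g$. Then $\langle g,a\rangle\le\|g\|_{\mathcal H}\sqrt{a^\intercal K_na}\le\|g\|_{\mathcal H}\sqrt{\langle g,a\rangle}$.

(d) This is block inversion applied to $e_t-w_t=\lambda(K_t+\lambda I)^{-1}e_t$. It also shows that $e_t-w_t$ equals $\lambda/L_{tt}$ times row $t$ of $L^{-1}$.

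(c) In the online case, the preceding observation and $L_{tt}^2\ge\lambda$ give $\|(I-W)g\|_2^2\le\lambda\|L^{-1}g\|_2^2$. In the batch case, $(I-W)^2=\lambda^2A^{-2}\preceq\lambda A^{-1}$. In both cases, apply (b).

(e) By (a), $\|w_t\|_2^2\le W_{tt}$. For the second inequality, apply $z/(1+z)\le\ln(1+z)$ to $z=\sigma_{t-1}^2(x_t)/\lambda$ in the online case, and to the eigenvalues of $K_T/\lambda$ in the batch case. □
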